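\documentclass[preprint,12pt,number,sort&compress]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\br}{{\mathbb R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Td}{Td}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\prox}{prox}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{de}{Definition}
\newtheorem{assump}{Assumption}
\renewcommand{\proofname}{\bf Proof}

\begin{document}

\begin{frontmatter}

\title{Splitting theorems for retraction-convex functions and the Riemannian proximal gradient method with inexact oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

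\begin{abstract}
Function value rates for the Riemannian proximal gradient method, with exact or inexact oracle, are commonly proved for retraction-convex functions. We show that the geometric assumption used in these proofs, when imposed on an open set, forces the retraction to agree locally with the exponential map. For the exponential map, we prove that a globally retraction-convex function is a convex function of a Euclidean factor of the manifold in each of the following cases: (i) the isometry group is cocompact, with no condition on the curvature, and the function has an inexact oracle; (ii) the manifold is Hadamard and the function is Lipschitz; (iii) the manifold is a simply connected symmetric space. On a Hadamard manifold whose sectional curvatures are negative at a single point, every such function is constant. For cocompact isometry groups we also obtain a version on balls, with an error that is exponentially small in the radius. When these results apply to both terms of the objective, the Riemannian proximal gradient method with strong inexact oracle coincides with the Euclidean one.
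\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $\M$ be a complete, connected, finite-dimensional Riemannian manifold with a retraction $R$. In this paper, we study the convexity assumptions under which rates are known for the composite problem
\begin{equation}\label{eq:problem}
\min_{x\in\M} F(x):=f(x)+h(x),
\end{equation}
where $f$ is accessed through a possibly inexact first-order oracle and $h$ through a proximal subproblem.

When $\M=\br^n$ and both terms are convex, the theory is well developed. In \cite{DGN}, Devolder et al.\ introduced the $(\delta,L)$-oracle and determined how its errors affect gradient methods. In \cite{Nabou}, Nabou et al.\ treated proximal gradient methods with an oracle of degree $q\in[0,2)$.

In \cite{HW}, Huang and Wei proposed the Riemannian proximal gradient method
\begin{equation}\label{eq:RPG}
\begin{cases}
\eta_k \text{ is a stationary point of } \langle g_k,\eta\rangle+\frac{1}{2t_k}\|\eta\|^2+h(R_{x_k}(\eta)),\\
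x_{k+1}=R_{x_k}(\eta_k),
\end{cases}
\end{equation}
with $g_k=\grad f(x_k)$. They obtained an $\mathcal O(1/k)$ rate from two hypotheses. The first is \emph{retraction-convexity}: the pullbacks $f\circ R_x$ and $h\circ R_x$ are convex for every base point $x$. The second compares the inverse retractions at different points (Assumption \ref{assump:HW} below). They also gave sufficient conditions for retraction-convexity on a small neighborhood. In \cite{Choi}, Choi et al.\ derived linear rates from strong retraction-convexity. Recently, Huang et al.\ \cite{source} let $g_k$ come from an inexact oracle of degree $q$. For this method, called RPG-IO, they gave function value rates when $f$ and $h$ are retraction-convex on all of $\M$. For $R=\Exp$, retraction-convexity is the finite-dimensional counterpart of convexity along generalized geodesics \cite{AGS}.

These results raise the question of which problems they cover. Geodesic convexity only concerns lines through the origin of each tangent space, and it leads to a theory that differs from the Euclidean one. In hyperbolic space, curvature obstructs acceleration \cite{HM,CB22} and increases the complexity of nonsmooth problems \cite{CB23,Cris26,Wu26}. A retraction-convex problem, in contrast, can be solved by Euclidean methods in a single tangent space. One therefore expects retraction-convexity to exclude some geodesically convex problems. We show that, on large classes of manifolds, its global form excludes every problem that is not Euclidean.

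Several rigidity results are related to ours. In \cite{Innami}, Innami showed that a nonconstant affine function splits off a line, and the splitting theorem of Cheeger and Gromoll \cite{CG} produces such a function from a line when the Ricci curvature is nonnegative. In \cite{KLLN}, Krist\'aly et al.\ proved that a Hadamard manifold is Euclidean if all the functions $y\mapsto\langle u,\Exp_x^{-1}y\rangle$ are affine. In \cite{CB23}, Criscitiello and Boumal found curvature obstructions to interpolation by geodesically convex functions. Our hypothesis is an inequality for a single function. It holds on small balls of every manifold, for instance for the squared distance to the center, so the obstruction is necessarily global.

Our contributions are as follows. In the last three items $R=\Exp$, and a function is called \emph{Euclidean} if it is a convex function of the Euclidean factor of $\M$.
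\begin{itemize}
\item Assumption \ref{assump:HW} on an open set forces $R_x=\Exp_x$ near the origin at every point $x$ of that set (Proposition \ref{prop:exp}).
\item If the isometry group of $\M$ is cocompact, every retraction-convex function on $\M$ that has an inexact oracle, or merely grows subexponentially, is Euclidean (Theorem \ref{thm:cocompact}). No curvature condition is needed, so this covers all homogeneous spaces. Theorem \ref{thm:local} is a quantitative version on balls.
\item On any Hadamard manifold, every Lipschitz retraction-convex function is Euclidean (Theorem \ref{thm:lip}).
\item On a Hadamard manifold with negative sectional curvatures at one point, every retraction-convex function is constant, whatever its growth (Theorem \ref{thm:point}). It follows that every retraction-convex function on a simply connected symmetric space is Euclidean (Corollary \ref{coro:sym}). On the positive definite matrices with the affine-invariant metric, only convex functions of $\log\det$ remain.
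\end{itemize}
To the best of our knowledge, no such classification was previously available.

Section 2 collects the geometric background. Section 3 recalls the definitions and identifies the retraction. Section 4 treats manifolds with cocompact isometry group. Section 5 treats Hadamard manifolds and draws the consequence for RPG-IO. Section 6 concludes.

\section{Notation and preliminaries on Riemannian manifolds}

All manifolds are smooth, complete and connected. We write $B(x,t)$ for the closed ball, $A^\sharp$ for the adjoint of a linear map, and $\osc_B f:=\max_Bf-\min_Bf$. We call $\M$ \emph{cocompact} if the images of some compact set under the isometries of $\M$ cover $\M$. Homogeneous spaces and universal covers of compact manifolds are cocompact.

A function is \emph{affine} if it is affine along every geodesic. Such a function is smooth and has a parallel gradient, and if it is nonconstant it splits off a line \cite{Innami}. Repeating this gives an isometric splitting
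\begin{equation}\label{eq:split}
\M=\br^d\times\N,\qquad d\ge0,
\end{equation}
where $\N$ has no nonconstant affine function. We call $\br^d$ the \emph{Euclidean factor}. Its tangent spaces are spanned by the gradients of the affine functions, so isometries preserve \eqref{eq:split}. In particular, $\N$ is cocompact if $\M$ is. A function $f$ is \emph{Euclidean} if $f(a,y)=\bar f(a)$ with $\bar f$ convex on $\br^d$.

For the rest of this section, $\M$ is a Hadamard manifold, that is, it is simply connected and has nonpositive sectional curvature. Then $\Exp_x$ is a diffeomorphism, and its inverse $\Log_x$ is $1$-Lipschitz. We denote by $[x,z]$ the geodesic segment from $x$ to $z$. The gradient of $\frac12\dist(\cdot,z)^2$ at $x$ is $-\Log_xz$. The symmetry of the mixed second derivatives of $\dist^2$ therefore gives
\begin{equation}\label{eq:adjoint}
[D\Exp_x(\Log_xp)]^\sharp=D\Exp_p(\Log_px).
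\end{equation}

Fix $o\in\M$, and let $S$ be the unit sphere of $T_o\M$, with its usual topology and angle $\angle$. We set
\begin{equation*}
r(x):=\dist(o,x),\qquad \hat x:=\frac{\Log_ox}{r(x)}\in S,\qquad \xi^t:=\Exp_o(t\xi)\quad(\xi\in S),
\end{equation*}
and define the \emph{excess}
\begin{equation*}
\beta(x,z):=r(x)+r(z)-\dist(x,z).
\end{equation*}

\begin{lem}\label{lem:excess}
The excess has the following properties.
\begin{description}
\item[(1)] $0\le\beta(x,z)\le2\dist(o,[x,z])$.
\item[(2)] $\beta(\xi^s,z)$ is nondecreasing in $s\ge0$.
\item[(3)] For every $\alpha>0$ there is $\epsilon>0$ such that $r(x),r(z)\ge1$ and $\beta(x,z)\le\epsilon$ imply $\angle(\hat x,\hat z)\ge\pi-\alpha$.
\end{description}
\end{lem}
\begin{proof}
Items (1) and (2) follow from the triangle inequality. By (2) and symmetry, it suffices to prove (3) for $r(x)=r(z)=1$. There it follows by compactness, since $\beta(\xi^1,\zeta^1)$ is continuous and vanishes only if $\zeta=-\xi$.
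\end{proof}

We identify $S$ with the boundary at infinity, and write $\Td:S\times S\to[0,\infty]$ for the Tits metric. A \emph{flat half-plane} is an isometrically embedded Euclidean half-plane. The following facts are standard; see \cite[Section 4]{BGS}, \cite[Section II.4 and Lemma III.3.1]{Ballmann} and \cite[Chapter II.9]{BH}.

\begin{lem}\label{lem:tits}
Let $\xi,\zeta\in S$.
\begin{description}
\item[(1)] $\Td(\xi,\zeta)\ge\angle(\xi,\zeta)$. If $\Td(\xi,\zeta)<\infty$, a minimizing $\Td$-geodesic joins $\xi$ to $\zeta$.
\item[(2)] $\Td$ is lower semicontinuous for the usual topology of $S\times S$.
\item[(3)] $\lim_{t\to\infty}\dist(\xi^t,\zeta^t)/t=2\sin\big(\frac12\min\{\Td(\xi,\zeta),\pi\}\big)$, and the quotient is nondecreasing in $t$.
\item[(4)] If $\Td(\xi,\zeta)>\pi$, $r(x_j),r(z_j)\to\infty$, $\hat x_j\to\xi$ and $\hat z_j\to\zeta$, then $\dist(o,[x_j,z_j])$ is bounded.
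\item[(5)] $\Td(\xi,-\xi)>\pi$ unless the geodesic $t\mapsto\xi^t$ bounds a flat half-plane.
\end{description}
\end{lem}

\section{Retraction-convexity and inexact oracles}

\begin{de}\label{de:convex}
\cite{HW,source} Let $\Omega\subset\M$ be open. A function $f:\Omega\to\br$ is retraction-convex on $\Omega$ if, for each $x\in\Omega$, the pullback $f\circ R_x$ is convex on every convex set $U\subset T_x\M$ with $0\in U$ and $R_x(U)\subset\Omega$. When no set is mentioned, $\Omega=\M$.
\end{de}

For $\Omega=\M$ this says that every pullback is convex, which is equivalent to \cite[Definition 3]{source}. Retraction-convex functions are locally Lipschitz.

\begin{de}\label{de:oracle}
\cite{source} A function $f:\M\to\br$ has a $(\delta,L)$-oracle of degree $q\in[0,2)$ if each $x\in\M$ admits a vector $g(x)\in T_x\M$ with
\begin{equation}\label{eq:oracle}
f(R_x(\eta))-f(x)-\langle g(x),\eta\rangle\le\frac L2\|\eta\|^2+\delta\|\eta\|^q,\qquad\forall\,\eta\in T_x\M.
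\end{equation}
The oracle is strong if, in addition, the left-hand side is always nonnegative.
\end{de}

\noindent\textbf{Example 1.} (Euclidean functions) For $R=\Exp$, every Euclidean function is retraction-convex, since the exponential map of a product acts on each factor separately.

\medskip
\noindent\textbf{Example 2.} (A positively curved surface) Give $\br^2$ the complete metric $dr^2+\frac{r^2}{1+r^2}d\vartheta^2$. Its curvature is $3/(1+r^2)^2$, so its Euclidean factor is trivial. Along a geodesic, both $J=\frac{r^2}{1+r^2}\dot\vartheta$ and $\dot r^2+J^2/r^2+J^2$ are constant. Hence $r$ evolves as for a free particle in the flat plane with angular momentum $J$. If $\eta$ has orthonormal radial and angular components $\eta_1,\eta_2$, then
\begin{equation*}
r(\Exp_x\eta)^2=(r(x)+\eta_1)^2+\frac{\eta_2^2}{1+r(x)^2}.
\end{equation*}
Thus $r$ is Lipschitz and retraction-convex, and $r^2$ is retraction-convex with a strong $(0,2)$-oracle. Neither is Euclidean, so our theorems do not extend to all complete manifolds.

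\medskip
The function value rates of \cite{HW,source} rely on the following assumption on a set $\Omega$ containing the iterates.

\begin{assump}\label{assump:HW}
\cite{HW,source} For some $\kappa>0$ and all $x,y,z\in\Omega$,
\begin{equation*}
\left|\|R_x^{-1}(z)-R_x^{-1}(y)\|^2-\|R_y^{-1}(z)\|^2\right|\le\kappa\|R_x^{-1}(y)\|^2 .
\end{equation*}
\end{assump}

On an open set, this assumption determines the retraction.

\begin{prop}\label{prop:exp}
Let $\Omega$ be open, and let $(x,z)\mapsto R_x^{-1}(z)$ be a smooth branch of the inverse on $\Omega\times\Omega$ with $R_x^{-1}(x)=0$. If Assumption \ref{assump:HW} holds, then $R_x=\Exp_x$ near $0$ for each $x\in\Omega$. If moreover $\Omega=\M$ and each $R_x$ is bijective, then $R=\Exp$.
\end{prop}
\begin{proof}
Fix $z\in\Omega$ and let $u(x):=\|R_x^{-1}(z)\|$. Taking $y=R_x(t\eta)$ with $t$ small gives
\begin{equation*}
u(R_x(t\eta))^2=u(x)^2-2t\langle R_x^{-1}(z),\eta\rangle+\mathcal O(t^2).
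\end{equation*}
Hence $\grad u(x)=-R_x^{-1}(z)/u(x)$ is a unit vector on $\Omega\setminus\{z\}$. The integral curves of a unit gradient field are geodesics. Along those of $-\grad u$, the function $u$ decreases at unit rate, and it vanishes only at $z$. Therefore $\Exp_x(R_x^{-1}(z))=z$ whenever the geodesic $\Exp_x(tR_x^{-1}(z))$, $t\in[0,1]$, stays in $\Omega$. Both claims follow.
\end{proof}

\emph{From now on, $R=\Exp$.} A retraction-convex function is then convex along geodesics, and its restriction to a complete totally geodesic submanifold is retraction-convex. Given a base point $o$, we use the growth function
\begin{equation}\label{eq:m}
m(t):=\max_{B(o,t)}f-f(o)=\max_{\|\eta\|\le1}f(\Exp_o(t\eta))-f(o).
\end{equation}
It is convex and nondecreasing, with $m(0)=0$. Convexity along geodesics through $o$ gives $|f-f(o)|\le m(t)$ on $B(o,t)$.

\section{Splitting on manifolds with cocompact isometry group}

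We first give a criterion for a retraction-convex function to be affine.

\begin{lem}\label{lem:affine}
Let $\varphi$ be retraction-convex on $\N$, and let $\gamma$ be a unit-speed geodesic with $\gamma(0)=p$. If $\varphi\le\dist(\cdot,p)$ on $\N$ and $\varphi(\gamma(t))\le-t$ for all $t\ge0$, then $\varphi$ is affine and nonconstant.
\end{lem}
\begin{proof}
Fix $x\in\N$ and let $u:=\varphi\circ\Exp_x$. The convex function $u$ satisfies $u(\eta)\le\dist(x,p)+\|\eta\|$, so all its subgradients have norm at most $1$.

Choose $\eta_t$ with $\Exp_x\eta_t=\gamma(t)$ and $\|\eta_t\|\le t+\dist(x,p)$. Along a sequence $t\to\infty$, we have $\eta_t/t\to e$ with $\|e\|\le1$. If $a$ is a subgradient of $u$ at any point $\eta$, then
\begin{equation*}
u(\eta)+\langle a,\eta_t-\eta\rangle\le u(\eta_t)\le-t .
\end{equation*}
Dividing by $t$ gives $\langle a,e\rangle\le-1$, and hence $a=-e$. So $u$ is affine. Since $x$ was arbitrary, $\varphi$ is affine. It is nonconstant because it is unbounded below.
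\end{proof}

The next lemma shows that, in the absence of affine functions, retraction-convexity forces exponential growth.

\begin{lem}\label{lem:growth}
Let $\N$ be cocompact and have no nonconstant affine function. There are $C,c>0$, depending only on $\N$, such that every $f$ that is retraction-convex on an open set containing $B(o,D)$ satisfies
\begin{equation}\label{eq:growth}
m(s)\le Ce^{-c(D-s)}m(D),\qquad 0\le s\le D.
\end{equation}
\end{lem}
\begin{proof}
Let $m'$ denote the left derivative. We claim that there is an integer $\ell\ge1$, depending only on $\N$, such that
\begin{equation}\label{eq:slope}
m'(t+2\ell)\ge(1+1/\ell)\,m'(t),\qquad0<t\le D-2\ell .
\end{equation}
Suppose not. Then for every $j\ge1$ there are a function $f_j$, a base point $o_j$ and a number $t_j>0$ whose growth function satisfies
\begin{equation*}
m_j'(t_j+2j)<(1+1/j)\sigma_j,\qquad\text{where }\sigma_j:=m_j'(t_j).
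\end{equation*}
Thus $\sigma_j>0$, and $\sigma_j\le m_j'\le(1+1/j)\sigma_j$ on $[t_j,t_j+2j]$.

Let $T_j:=t_j+j$, and let $p_j$ maximize $f_j$ on $B(o_j,T_j)$. Since $m_j$ is strictly increasing near $T_j$, we have $\dist(o_j,p_j)=T_j$. Let $\gamma_j$ be a unit-speed minimizing geodesic from $p_j$ to $o_j$, and set $\varphi_j:=(f_j-f_j(p_j))/\sigma_j$. For $y\in B(p_j,j)$ and $0\le t\le j$, we obtain
\begin{align*}
\varphi_j(y)&\le\frac{m_j(T_j+\dist(y,p_j))-m_j(T_j)}{\sigma_j}\le(1+1/j)\dist(y,p_j),\\
\varphi_j(\gamma_j(t))&\le\frac{m_j(T_j-t)-m_j(T_j)}{\sigma_j}\le-t .
\end{align*}
Convexity along geodesics through $p_j$ then gives $|\varphi_j|\le2\dist(\cdot,p_j)$ on $B(p_j,j)$.

After applying isometries and passing to a subsequence, we may assume that $p_j\to p$ and that $\gamma_j$ converges to a geodesic $\gamma$. The $\varphi_j$ are convex along geodesics and locally uniformly bounded, hence locally uniformly Lipschitz. A subsequence converges locally uniformly to a function $\varphi$ on $\N$. Convexity of the pullbacks passes to the limit. By Lemma \ref{lem:affine}, $\varphi$ is affine and nonconstant. This contradiction proves \eqref{eq:slope}.

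Iterating \eqref{eq:slope} and using $m'(D-1)\le m(D)$, we get
\begin{equation*}
m'(t)\le(1+1/\ell)^{-\lfloor(D-1-t)/(2\ell)\rfloor}m(D),\qquad0<t\le D-1 .
\end{equation*}
Integration gives \eqref{eq:growth} for $s\le D-1$, with $c=\frac1{2\ell}\ln(1+1/\ell)$. For $s>D-1$ it suffices to take $C\ge e^c$.
\end{proof}

\begin{thm}\label{thm:local}
Let $\M=\br^d\times\N$ be cocompact, with the splitting \eqref{eq:split}. There are $C,c>0$, depending only on $\M$, with the following property. If $f$ is retraction-convex on an open set containing $B(o,D)$, where $o=(a_0,y_0)$, then
\begin{equation}\label{eq:local}
|f(a,y)-f(a,y_0)|\le Ce^{-c(D-s)}\osc_{B(o,D)}f
\end{equation}
for all $0\le s\le D$ and $(a,y)\in B(o,s)$.
\end{thm}
\begin{proof}
Put $D_a:=(D^2-\|a-a_0\|^2)^{1/2}$ and $s_a:=(s^2-\|a-a_0\|^2)^{1/2}$. Then $y\in B(y_0,s_a)$ and $D_a-s_a\ge D-s$. Apply Lemma \ref{lem:growth} to $f(a,\cdot)$ on $B(y_0,D_a)\subset\N$.
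\end{proof}

We say that $f$ \emph{grows subexponentially} if $\ln(1+m(D))=o(D)$ as $D\to\infty$.

\begin{thm}\label{thm:cocompact}
Let $\M$ be cocompact and let $f$ be retraction-convex on $\M$. If $f$ has a $(\delta,L)$-oracle of some degree $q\in[0,2)$, or more generally grows subexponentially, then $f$ is Euclidean.
\end{thm}
\begin{proof}
Inequality \eqref{eq:oracle} at $x=o$ gives $m(D)=\mathcal O(D^2)$, so an oracle implies subexponential growth. Since $\osc_{B(o,D)}f\le2m(D)$, letting $D\to\infty$ in \eqref{eq:local} yields $f(a,y)=f(a,y_0)$. The function $f(\cdot,y_0)$ is convex.
\end{proof}

\noindent\textbf{Remark:} Theorem \ref{thm:local} also restricts the local theory. Let $\M$ be cocompact and not a Euclidean space, so that $\dim\N\ge1$. Suppose that $f$ is retraction-convex near $B(o,D)$, where $D\ge1$, and that
\begin{equation*}
\frac\mu2\|\eta\|^2\le f(\Exp_o\eta)-f(o)\le\frac L2\|\eta\|^2,\qquad\|\eta\|\le D,
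\end{equation*}
with $\mu>0$. Taking $s=1$ in \eqref{eq:local} gives $L/\mu\ge e^{c(D-1)}/(CD^2)$. So the condition number is exponential in the radius. For geodesically convex functions on hyperbolic balls, the unavoidable growth is only linear \cite{HM,CB22}.

\section{Splitting on Hadamard manifolds}

Without isometries, a limit taken far away says nothing about the geometry near $o$, so a different argument is needed. In Sections 5.1--5.3, $\M$ is a Hadamard manifold.

\subsection{A monotonicity property of sublevel sets}

Let $f$ be retraction-convex, let $K$ be a sublevel set of $f$, and let $p\in\partial K$. The set $\Log_xK$ is closed and convex for every $x\in\M$. Let $\nu$ be an outer unit normal of $\Log_pK$ at $0$. We call the curves
\begin{equation*}
c(\tau):=\Exp_p(w-\tau\nu),\qquad w\perp\nu,\quad\tau\in\br,
\end{equation*}
the \emph{normal curves} of $(p,\nu)$. Each point of $\M$ lies on exactly one of them, and
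\begin{equation}\label{eq:distp}
\dist(c(\tau),p)^2=\|w\|^2+\tau^2 .
\end{equation}
In optimal transport such curves are known as $c$-segments, and differences of squared distances along them appear in Loeper's maximum principle \cite{Loeper}. By \eqref{eq:adjoint}, their velocity at $x=c(\tau)$ is
\begin{equation}\label{eq:velocity}
c'(\tau)=-[D\Exp_x(\Log_xp)]^\sharp\nu .
\end{equation}
This is the adjoint transport that is estimated in \cite[Theorem 5.1]{source}.

\begin{lem}\label{lem:mono}
Every normal curve $c$ of $(p,\nu)$ has the following properties.
\begin{description}
\item[(1)] For each $z\in K$, the function $\dist(c(\tau),z)^2-\dist(c(\tau),p)^2$ is nonincreasing.
\item[(2)] If $B(o,T)\subset K$, the function $(r(c(\tau))+T)^2-\dist(c(\tau),p)^2$ is nonincreasing.
\item[(3)] If $B(c(\tau),s)\subset K$, then $s\le s\|c'(\tau)\|\le\tau$.
\end{description}
\end{lem}
\begin{proof}
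Let $x=c(\tau)$ and $z\in K$. Since $\Log_xK$ is convex, the curve
\begin{equation*}
\sigma(\lambda):=\Exp_x\big((1-\lambda)\Log_xp+\lambda\Log_xz\big),\qquad\lambda\in[0,1],
\end{equation*}
lies in $K$. Hence $\langle\nu,\Log_p\sigma(\lambda)\rangle\le0$. Differentiating at $\lambda=0$ and using \eqref{eq:velocity}, we get
\begin{equation}\label{eq:support}
-\langle c'(\tau),\Log_xz\rangle\le-\langle c'(\tau),\Log_xp\rangle=\tau .
\end{equation}
The two sides of the inequality are the derivatives of $\frac12\dist(c,z)^2$ and $\frac12\dist(c,p)^2$, and the equality follows from \eqref{eq:distp}. This proves (1).

Taking the maximum in (1) over $z\in B(o,T)$ gives (2). For (3), note that $\|c'\|\ge1$ because $\Log_p$ is $1$-Lipschitz, and choose $z$ with $\Log_xz=-s\,c'/\|c'\|$ in \eqref{eq:support}.
\end{proof}

Now let $f$ be nonconstant. For all large $T$ we have $m(T)>0$, and we set
\begin{equation*}
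K_T:=\{f\le f(o)+m(T)\}\supset B(o,T).
\end{equation*}
Let $p_T$ maximize $f$ on $B(o,T)$. Since $f(p_T)>f(o)$, the function $f$ increases strictly beyond $p_T$ on the ray from $o$ through $p_T$. Hence $r(p_T)=T$ and $p_T\in\partial K_T$. The next lemma says that the excess decays along the normal curves at $p_T$.

\begin{lem}\label{lem:decay}
Let $x=c(\tau_1)$ lie on a normal curve of $K_T$ at $p_T$. Suppose that $\dist(x,p_T)\le2T$ and $\beta(x,p_T)\le A\le T$. For $k\ge3$, choose $\tau_2>\tau_1$ such that $y:=c(\tau_2)$ satisfies $\dist(y,p_T)=kT$. Then
\begin{equation*}
r(y)\ge(k-1)T\qquad\text{and}\qquad\beta(y,p_T)\le3A/k .
\end{equation*}
\end{lem}
\begin{proof}
The first bound is the triangle inequality. The function in Lemma \ref{lem:mono}(2) equals $\beta(c,p_T)\,(2\dist(c,p_T)+\beta(c,p_T))$. It is at most $5AT$ at $\tau_1$, and at least $2kT\beta(y,p_T)$ at $\tau_2$.
\end{proof}

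\subsection{Lipschitz functions}

\begin{thm}\label{thm:lip}
Every Lipschitz retraction-convex function on a Hadamard manifold is Euclidean.
\end{thm}
\begin{proof}
We show that if such a function $f$ is nonconstant, then the manifold has a nonconstant affine function. Applied to the slices $\{a\}\times\N$ in \eqref{eq:split}, this proves the theorem.

The ratio $m(T)/T$ increases to a finite positive limit, and we scale $f$ so that this limit is $1$. Then $f(\Exp_x\eta)\le f(o)+r(x)+\|\eta\|$, so every pullback of $f$ is $1$-Lipschitz. Fix a sequence $T\to\infty$ along which $\hat p_T$ converges to some $\eta_*\in S$. All limits below are taken along this sequence, and we write $p=p_T$.

Let $g$ be a subgradient of $f\circ\Exp_p$ at $0$, so $\|g\|\le1$. Fix any $x_1\in\M$. We have
\begin{equation*}
-\langle g,\Log_px_1\rangle\ge f(p)-f(x_1)=T+o(T),\qquad\|\Log_px_1\|=T+\mathcal O(1).
\end{equation*}
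Hence $\|g\|\to1$, and the angle between $-g$ and $\Log_px_1$ tends to $0$. The vector $\nu:=g/\|g\|$ is an outer unit normal of $\Log_pK_T$ at $0$.

For any $x\in\M$, the smooth function $\eta\mapsto f(p)+\langle g,\Log_p\Exp_x\eta\rangle$ touches the $1$-Lipschitz function $f\circ\Exp_x$ from below at $\Log_xp$. Its gradient there has norm at most $1$. By \eqref{eq:velocity}, all normal curves of $(p,\nu)$ therefore satisfy
\begin{equation}\label{eq:speed}
\|c'\|\le1/\|g\|=1+o(1).
\end{equation}

Now let $x$ be the point at distance $2T$ from $p$ on the ray from $p$ through $x_1$. Then $\beta(x,p)\le A:=2r(x_1)$, so $T\le r(x)\le T+A$. Write $x=c(\tau_1)$ on its normal curve. Then $\tau_1=-\langle\nu,\Log_px\rangle=2T+o(T)$.

Fix $k\ge3$ and take $y=c(\tau_2)$ as in Lemma \ref{lem:decay}. Since $\tau_2\le kT$, inequality \eqref{eq:speed} gives
\begin{equation*}
\|\Log_ox-\Log_oy\|\le\dist(x,y)\le(k-2)T+o(T)\le r(y)-r(x)+o(T).
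\end{equation*}
Both $r(x)$ and $r(y)$ are of order $T$, so $\angle(\hat x,\hat y)\to0$. On the other hand, $\beta(y,p)\le3A/k$. By Lemma \ref{lem:excess}(3), the angle $\angle(\hat y,\hat p)$ is as close to $\pi$ as we wish when $k$ is large. Since $x$ does not depend on $k$, we conclude that $\hat x\to-\eta_*$.

The segments $[p,x]$ pass through $x_1$, and their endpoints converge to the boundary points $\eta_*$ and $-\eta_*$. They thus converge to a geodesic through $x_1$ that is parallel to $t\mapsto\eta_*^t$. As $x_1$ was arbitrary, $\M$ is the union of the parallels of one geodesic. By \cite[Theorem II.2.14]{BH}, such a union is isometric to a product $\br\times Y$. The projection onto $\br$ is a nonconstant affine function.
\end{proof}

\subsection{Functions of arbitrary growth}

We now remove the growth condition. The proof uses only the convexity of the sets $\Log_xK_T$.

\begin{thm}\label{thm:point}
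Let $\M$ be a Hadamard manifold of dimension at least $2$. Suppose that for some $o\in\M$, no geodesic through $o$ bounds a flat half-plane. Then every retraction-convex function on $\M$ is constant. In particular, this holds if all sectional curvatures at one point are negative.
\end{thm}
\begin{proof}
Suppose that $f$ is retraction-convex and nonconstant. There are $\alpha\in(0,1)$ and $C_0>0$ such that
\begin{equation}\label{eq:visible}
\angle(\hat x,\hat z)\ge\pi-\alpha\quad\Longrightarrow\quad\dist(o,[x,z])\le C_0 .
\end{equation}
Otherwise there would be sequences with $\hat x_j\to\xi$, $\hat z_j\to-\xi$ and $\dist(o,[x_j,z_j])\to\infty$, contrary to Lemma \ref{lem:tits}(4) and (5).

We first show that $K_T$ is within bounded distance of a ball. We then find a compact proper subset of $S$ at infinite Tits distance from its complement. Finally, we maximize the excess over this subset and reach a contradiction.

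\medskip\noindent
\emph{Step 1: there is $C_1$ such that $K_T\subset B(o,T+C_1)$ for all large $T$.}

Let $\rho_T(\zeta):=\sup\{t:\zeta^t\in K_T\}\in[T,\infty]$. Suppose that $\rho_T(\zeta)\le2T$ and $\angle(\zeta,\xi)\le\alpha$. Put
\begin{equation*}
x:=(-\zeta)^{T/2},\qquad p:=\zeta^{\rho_T(\zeta)},\qquad s:=\min\{\rho_T(\xi),3T\},\qquad z:=\xi^s\in K_T .
\end{equation*}
By \eqref{eq:visible}, the segment $[x,z]$ passes within $C_0$ of $o$. Hence $\dist(x,z)\ge T/2+s-2C_0$. Since $\Log_x$ is $1$-Lipschitz, the unit vectors at $x$ pointing to $p$ and to $z$ differ by at most $4C_0/T$.

The convex set $\Log_xK_T$ contains the ball of radius $T/2$ about $0$, so its gauge is $(2/T)$-Lipschitz. At the first unit vector the gauge equals $1/\dist(x,p)$, and at the second it is at most $1/\dist(x,z)$. Therefore
\begin{equation*}
\frac1{\dist(x,p)}-\frac1{\dist(x,z)}\le\frac{8C_0}{T^2}.
\end{equation*}
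As $\dist(x,p)\le\frac52T$ and $\dist(x,z)\le\frac72T$, this gives $\dist(x,z)\le\dist(x,p)+70C_0$. Hence $s\le\rho_T(\zeta)+72C_0$. For large $T$ this is less than $3T$, and so
\begin{equation*}
\rho_T(\xi)\le\rho_T(\zeta)+72C_0 .
\end{equation*}
We have $\rho_T(\hat p_T)=T$, and every point of $S$ is reached from $\hat p_T$ in $\lceil\pi/\alpha\rceil$ steps of angle at most $\alpha$. This proves the claim with $C_1=72C_0\lceil\pi/\alpha\rceil$.

\medskip\noindent
\emph{Step 2: there is a nonempty compact set $Z\subsetneq S$ such that $\Td(\omega,\zeta)=\infty$ for all $\omega\in Z$ and $\zeta\notin Z$.}

Let $T\to\infty$ along a sequence with $\hat p_T\to\eta_*$. We first prove that
\begin{equation}\label{eq:antipode}
\Td(\eta_*,\xi)>\pi\ \text{ and }\ \angle(\eta_*,\zeta)\le\alpha/2\quad\Longrightarrow\quad\Td(\zeta,\xi)\ge\pi .
\end{equation}
Put $x:=\xi^T$ and $z:=\zeta^T\in K_T$. By Lemma \ref{lem:tits}(4), we have $\beta(x,p_T)\le A$ for some $A$ independent of $T$. Take $y$ as in Lemma \ref{lem:decay}. By Lemma \ref{lem:excess}(3), we can fix $k$ so large that $\angle(\hat y,\hat p_T)\ge\pi-\alpha/4$. Then $\angle(\hat y,\zeta)\ge\pi-\alpha$ for large $T$, and \eqref{eq:visible} gives
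\begin{equation*}
\dist(y,z)\ge r(y)+T-2C_0\ge kT-2C_0 .
\end{equation*}
By Lemma \ref{lem:mono}(1),
\begin{equation*}
\dist(x,z)^2\ge\dist(x,p_T)^2+\dist(y,z)^2-(kT)^2\ge(2T-A)^2-4C_0kT .
\end{equation*}
Thus $\dist(\xi^T,\zeta^T)/T\to2$, and Lemma \ref{lem:tits}(3) yields \eqref{eq:antipode}.

Let $Z:=\{\omega\in S:\Td(\eta_*,\omega)\le\pi\}$. It contains $\eta_*$, it is compact by Lemma \ref{lem:tits}(2), and it omits $-\eta_*$ by Lemma \ref{lem:tits}(5). Suppose that some point outside $Z$ is at finite Tits distance from $\eta_*$. On a minimizing Tits geodesic from $\eta_*$ to that point, choose $\zeta$ and $\xi$ with
\begin{equation*}
\Td(\eta_*,\zeta)=\alpha/2,\qquad\pi<\Td(\eta_*,\xi)<\pi+\alpha/2 .
\end{equation*}
Then $\angle(\eta_*,\zeta)\le\alpha/2$ and $\Td(\zeta,\xi)<\pi$, contrary to \eqref{eq:antipode}. The claim now follows from the triangle inequality.

\medskip\noindent
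\emph{Step 3: the contradiction.}

Let $\theta:=(1-1/800)^{1/2}$. Since $S$ is connected, $Z$ has a boundary point $\omega_0\in Z$. Fix $t$ with $2t>C_1/(1-\theta)$, and choose $\zeta\notin Z$ so close to $\omega_0$ that
\begin{equation}\label{eq:large}
\beta(\omega_0^t,\zeta^t)>\frac{C_1}{1-\theta}.
\end{equation}
Let $z_T:=\zeta^{\rho_T(\zeta)}\in\partial K_T$. By Step 1, $T\le r(z_T)\le T+C_1$.

Call a sequence $(T_j,\omega_j)$ in $(0,\infty)\times S$ \emph{admissible} if $T_j\to\infty$ and $\omega_j$ converges to a point of $Z$. Define
\begin{equation*}
b:=\sup\Big\{\limsup_{j\to\infty}\beta\big(\omega_j^{T_j/2},z_{T_j}\big):(T_j,\omega_j)\text{ is admissible}\Big\}.
\end{equation*}
Since $Z$ is compact, a diagonal argument gives an admissible sequence along which the excess converges to $b$. By Step 2 and Lemma \ref{lem:tits}(4), $b$ is finite. By \eqref{eq:large} and Lemma \ref{lem:excess}(2),
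\begin{equation}\label{eq:b}
b>\frac{C_1}{1-\theta}.
\end{equation}

We work along this maximizing sequence and drop the index $j$. Write $x:=\omega^{T/2}$, $p:=z_T$ and $d_1:=\dist(x,p)$. Then $d_1=\frac32T+\mathcal O(1)\le2T$. Let $x=c(\tau_1)$ lie on a normal curve of $K_T$ at $p$. Since $B(x,T/2)\subset K_T$, Lemma \ref{lem:mono}(3) and \eqref{eq:distp} give $T/2\le\tau_1\le2T$. Set
\begin{equation*}
\tau_0:=\tau_1-T/100,\qquad y:=c(\tau_0),\qquad d_0:=\dist(y,p).
\end{equation*}
By \eqref{eq:distp},
\begin{equation}\label{eq:shrink}
d_0^2=d_1^2-(\tau_1^2-\tau_0^2)\le d_1^2-T^2/200\le\theta^2d_1^2 .
\end{equation}

As long as $\tau\le\tau_1$ and $r(c(\tau))\le3T/4$, Lemma \ref{lem:mono}(3) with $s=T/4$ gives $\|c'(\tau)\|\le8$. Hence $c$ stays in $B(o,3T/4)$ on $[\tau_0,\tau_1]$, and $\dist(x,y)\le0.08\,T$. It follows that $\dist(\omega^{T/2},\hat y^{T/2})\le0.16\,T$. By Lemma \ref{lem:tits}(3),
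\begin{equation*}
\dist(\omega^s,\hat y^s)\le0.32\,s,\qquad0\le s\le T/2 .
\end{equation*}
Pass to a subsequence along which $\hat y$ converges. By the same lemma, the limits of $\omega$ and $\hat y$ are at Tits distance less than $\pi$. By Step 2, the limit of $\hat y$ lies in $Z$. So the sequence $(T,\hat y)$ is admissible, and $\beta(y,p)$ is bounded by Lemma \ref{lem:tits}(4).

Put $e_1:=r(x)+T-d_1$ and $e_0:=r(y)+T-d_0$. Since $T\le r(p)\le T+C_1$, both are bounded, and
\begin{equation*}
e_1\ge\beta(x,p)-C_1>0,\qquad e_0\le\beta(y,p),
\end{equation*}
where the positivity holds for large $T$ by \eqref{eq:b}. Lemma \ref{lem:mono}(2) states that $e_0(2d_0+e_0)\ge e_1(2d_1+e_1)$. Together with \eqref{eq:shrink}, this gives
\begin{equation*}
\liminf\beta(y,p)\ge\frac{b-C_1}{\theta}.
\end{equation*}
Moreover, $r(y)=d_0-T+e_0\le(\frac32\theta-1)T+\mathcal O(1)<T/2$ for large $T$. By Lemma \ref{lem:excess}(2), we have $\beta(\hat y^{T/2},p)\ge\beta(y,p)$. The definition of $b$ now gives $b\ge(b-C_1)/\theta$, that is, $b\le C_1/(1-\theta)$. This contradicts \eqref{eq:b}.
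\end{proof}

\noindent\textbf{Remark:} A Hadamard surface is either flat or has a point of negative curvature. So every retraction-convex function on a Hadamard surface is Euclidean. An arbitrarily small region of negative curvature is enough to leave only the constants.

\subsection{Symmetric spaces and the iterates of RPG-IO}

\begin{coro}\label{coro:sym}
Let $\M=\br^d\times\N_1\times\dots\times\N_l$, where each $\N_i$ is compact, or satisfies the hypothesis of Theorem \ref{thm:point}, or is an irreducible symmetric space of noncompact type. Then the retraction-convex functions on $\M$ are exactly the convex functions of the factor $\br^d$. In particular, this holds for every simply connected symmetric space.
\end{coro}
\begin{proof}
By Example 1 and restriction to slices, it suffices to show that a retraction-convex function $f$ on $\N_i$ is constant. If $\N_i$ is compact, the pullbacks are bounded and convex, hence constant. The second case is Theorem \ref{thm:point}.

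In the third case, a complete totally geodesic plane of constant negative curvature passes through each point $x$, and the isotropy group acts irreducibly on $T_x\N_i$ \cite{Helgason}. The tangent planes of these surfaces therefore span $T_x\N_i$. By Theorem \ref{thm:point}, $f$ is constant on each of them. Hence the convex function $f\circ\Exp_x$ is constant on a family of linear subspaces that span $T_x\N_i$. It is then bounded above, and so it is constant.

Finally, a simply connected symmetric space is a product of a Euclidean space, a compact manifold and irreducible symmetric spaces of noncompact type \cite{Helgason}.
\end{proof}

For example, the positive definite matrices with the affine-invariant metric form the product $\br\times SL(n,\br)/SO(n)$, and the first coordinate is a multiple of $\log\det$. The retraction-convex functions on this manifold are exactly the convex functions of $\log\det$.

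\begin{coro}\label{coro:RPG}
Let $R=\Exp$, and let $f$ and $h$ be retraction-convex on $\M$. Let $\{x_k\}$ be generated by \eqref{eq:RPG}, where $g_k$ is supplied by a strong $(\delta_k,L_k)$-oracle of degree $q$ for $f$. Suppose that one of the following holds:
\begin{description}
\item[(1)] $\M$ is cocompact and $h$ grows subexponentially;
\item[(2)] $\M$ is a Hadamard manifold, and $f$ and $h$ are Lipschitz;
\item[(3)] $\M$ is as in Corollary \ref{coro:sym}.
\end{description}
Then, in the splitting \eqref{eq:split}, we have $f(a,y)=\bar f(a)$, $h(a,y)=\bar h(a)$ and $g_k=(\bar g_k,0)$. The iterates are $x_k=(a_k,y_0)$, where
\begin{equation*}
a_{k+1}=\prox_{t_k\bar h}(a_k-t_k\bar g_k).
\end{equation*}
\end{coro}
\begin{proof}
Both functions are Euclidean by Theorem \ref{thm:cocompact}, Theorem \ref{thm:lip} or Corollary \ref{coro:sym}. A strong oracle returns a subgradient of the pullback at $0$, so $g_k$ has no component along $\N$. For $\eta=(u,v)$, the subproblem in \eqref{eq:RPG} is
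\begin{equation*}
\langle\bar g_k,u\rangle+\frac{\|u\|^2+\|v\|^2}{2t_k}+\bar h(a_k+u).
\end{equation*}
It is strongly convex. Its only stationary point has $v=0$ and gives the stated proximal step.
\end{proof}

\section{Conclusion}

We have shown that the comparison assumption behind the function value rates of \cite{HW,source} singles out the exponential map on open sets. For that retraction, we have classified the globally retraction-convex functions in four settings: cocompact manifolds under subexponential growth, Hadamard manifolds under Lipschitz continuity, Hadamard manifolds with a point of negative curvature, and simply connected symmetric spaces. In each setting these functions are Euclidean. The global retraction-convex theory of problem \eqref{eq:problem} then describes the Euclidean proximal gradient method on a flat factor.

These results do not affect the nonconvex analysis in \cite{source}, or the use of retraction-convexity on small neighborhoods. We have not proved the classification for all Hadamard manifolds. Outside the cases above, it remains open for non-Lipschitz functions when every point lies on the boundary of a flat half-plane. We also do not know whether the growth condition can be removed from Theorem \ref{thm:cocompact}.

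\end{document}
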